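# A Short Coordinate-Free Proof of the Hessian Conditioning Bound for the Alpha-Procrustes Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit a theorem of Zhou, Yano, and Sugiyama on the Alpha-Procrustes (AP) geometry of symmetric positive definite (SPD) matrices. It states that, for $\alpha=1$, the Riemannian and Euclidean Hessians at a nondegenerate minimizer have the same extreme eigenvalues and condition number up to a factor of two. The original proof computes the spectrum of the metric operator from the Daleckiĭ–Kreĭn formula. We show that this computation can be omitted. A trace identity and the expansion of one square give $\mu/2\le\mu^2\le\mu$ for each eigenvalue $\mu$ of the metric operator, and the theorem follows by comparing Rayleigh quotients. The argument uses no matrix entries and applies to every eigenvalue of the Hessian. We also deduce a two-sided power law for general $\alpha$ and check that the constants for $\alpha=1$ are optimal.

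## 1 Introduction

Symmetric positive definite (SPD) matrices are the unknowns in many problems of medical imaging [1] and kernel learning [2]. Riemannian methods for these problems require a metric, and their local speed depends on the condition number of the resulting Hessian at the minimizer $P^\star$ [3].

Several metrics have been compared from this viewpoint. Han et al. [4] bounded the Hessian condition number for the Affine-Invariant and Bures–Wasserstein (BW) metrics, and both bounds grow with the condition number of $P^\star$. The Alpha-Procrustes (AP) family of Minh [5] contains the Log-Euclidean metric at $\alpha=0$ and, up to scale, the BW metric at $\alpha=1/2$. Zhou, Yano, and Sugiyama [6, Theorem 6] proved that the member with $\alpha=1$, denoted $\mathrm{AP}_1$, changes the Euclidean Hessian condition number by a factor of at most two, whatever $P^\star$ is.

Their proof diagonalizes the base point and applies the Daleckiĭ–Kreĭn formula [6, Lemma 1]. It then solves the equation defining the metric entry by entry [6, Theorem 2], derives the spectrum of the metric operator [6, Theorem 4], and estimates the resulting weights. The later discussion by Li et al. [7] uses the same weights. The computation can be shortened by viewing the AP metric as a pullback of the BW metric [5], [8, Section 3.3], but this still rests on the entrywise solution of a Lyapunov equation.

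The norm comparison underlying the theorem has a longer history. After the substitution $P\mapsto P^2$, it is the infinitesimal form of the Araki–Yamagami comparison between the Bures distance and the Frobenius distance of square roots [9]. Luo's inequality between skew information and quantum Fisher information [10] is a close relative, proved in an eigenbasis or through operator means [11]. We do not claim the comparison as new, and we use none of these results.

In this work, we prove the theorem directly from the definition of the metric, without solving the defining equation. Our contributions are the following.

1. We replace the entrywise calculations by a trace identity for the metric operator (Lemma 1). It needs no eigenbasis of the base point, no divided differences, and no distinction between equal and unequal eigenvalues.

2. We bound each eigenvalue of the metric operator by comparing it with its own square. This gives all of [6, Theorem 6], as well as the same bounds for the intermediate Hessian eigenvalues (Theorem 2).

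3. We show that the case $\alpha=1$ also yields the power law for every other $\alpha$, with both a lower and an upper bound (Proposition 3).

Section 2 recalls the metric, and Section 3 derives the identity. Section 4 proves the theorem. Its two subsections, on general $\alpha$ and on optimality, are not needed for that proof.

## 2 The Alpha-Procrustes Metric

In this section, we fix notation, following [5, 6]. Let $\mathrm{Sym}(n)$ be the space of real symmetric $n\times n$ matrices, of dimension $d=n(n+1)/2$. It is the tangent space at every point of the open cone $\mathrm{Sym}_{++}(n)$ of SPD matrices. For square matrices we write $\langle X,Y\rangle_F=\operatorname{tr}(X^\top Y)$, with norm $\|\cdot\|_F$. The symbol $D$ denotes the Fréchet derivative.

For $P\in\mathrm{Sym}_{++}(n)$ and $\alpha\in\mathbb R$, set

$$
T_{P,\alpha}:=(D\exp)(\log P)\circ(D\log)(P^{2\alpha}).
$$

This operator is invertible on $\mathrm{Sym}(n)$, because $\exp:\mathrm{Sym}(n)\to\mathrm{Sym}_{++}(n)$ is a diffeomorphism with inverse $\log$. For $Y\in\mathrm{Sym}(n)$, let $\mathcal L_{P,\alpha}(Y)$ be the unique $V\in\mathrm{Sym}(n)$ with

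$$
T_{P,\alpha}\bigl[VP^{2\alpha}+P^{2\alpha}V\bigr]=Y. \tag{1}
$$

The $\mathrm{AP}_\alpha$ metric at $P$ is the inner product

$$
g^{(\alpha)}_P(X,Y)=4\operatorname{tr}\bigl(\mathcal L_{P,\alpha}(X)\,P^{2\alpha}\,\mathcal L_{P,\alpha}(Y)\bigr). \tag{2}
$$

Its *metric operator* $M_\alpha(P)$ is the Frobenius self-adjoint, positive definite operator on $\mathrm{Sym}(n)$ determined by $g^{(\alpha)}_P(X,Y)=\langle M_\alpha(P)X,Y\rangle_F$.

## 3 Coordinate-Free Representation of the Metric Operator

In this section, we express $M_1(P)$ through $\mathcal L_{P,1}$. Equation (3) below is the differential form of the pullback description in [5, 8], and the symmetrization of the trace is the usual one for the BW metric [12].

**Lemma 1 (Metric operator for $\alpha=1$).** *Let $P\in\mathrm{Sym}_{++}(n)$, $X\in\mathrm{Sym}(n)$, and $U=\mathcal L_{P,1}(X)$. Then*

$$
M_1(P)X=PU+UP.
$$

*Proof.* Differentiating $\exp\bigl(\tfrac12\log(P^2)\bigr)=P$ in a direction $Y\in\mathrm{Sym}(n)$ gives $\tfrac12T_{P,1}[PY+YP]=Y$. Since $T_{P,1}$ is invertible, equation (1) for $V=\mathcal L_{P,1}(Y)$ is equivalent to

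$$
2(VP^2+P^2V)=PY+YP. \tag{3}
$$

The trace is invariant under transposition and cyclic permutation, so

$$
g^{(1)}_P(X,Y)=2\operatorname{tr}\bigl(U(VP^2+P^2V)\bigr)=\operatorname{tr}\bigl(U(PY+YP)\bigr)=\langle PU+UP,\,Y\rangle_F. \qquad\square
$$

## 4 Condition number estimates at a minimizer

In this section, we prove the conditioning theorem. Let $f:\mathrm{Sym}_{++}(n)\to\mathbb R$ be twice continuously differentiable, with a local minimizer $P^\star$. We call $P^\star$ *nondegenerate* if

$$
q(X):=D^2f(P^\star)[X,X]>0\qquad\text{for all }X\in\mathrm{Sym}(n)\setminus\{0\}.
$$

Let $H_E$ be the Euclidean Hessian at $P^\star$, and let $H_\alpha$ be the Riemannian Hessian there for $g^{(\alpha)}$. We regard both as operators on $\mathrm{Sym}(n)$, since their eigenvalues do not depend on a basis.

For any metric $g$ with Levi-Civita connection $\nabla$, one has $g(\nabla_X\operatorname{grad}f,Y)=X(Yf)-(\nabla_XY)f$. The last term vanishes at a critical point. Taking constant vector fields $X,Y$ gives the standard relation

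$$
g^{(\alpha)}_{P^\star}(H_\alpha X,Y)=D^2f(P^\star)[X,Y]=\langle H_EX,Y\rangle_F .
$$

Thus each Hessian is self-adjoint for its own inner product. With eigenvalues listed in increasing order, the Courant–Fischer principle [13, Chapter III] states that

$$
\lambda_k(H_\alpha)=\min_{\dim W=k}\ \max_{0\ne X\in W}\frac{q(X)}{g^{(\alpha)}_{P^\star}(X,X)},
\qquad
\lambda_k(H_E)=\min_{\dim W=k}\ \max_{0\ne X\in W}\frac{q(X)}{\|X\|_F^2}, \tag{4}
$$

where $W$ ranges over subspaces of $\mathrm{Sym}(n)$. It therefore suffices to compare the denominators, a reduction also used in [14, Theorem 2]. We write $\kappa=\lambda_{\max}/\lambda_{\min}$.

**Theorem 2 (Conditioning of the $\mathrm{AP}_1$ Hessian).** *Let $P^\star$ be a nondegenerate local minimizer of a twice continuously differentiable function $f:\mathrm{Sym}_{++}(n)\to\mathbb R$. Then*

$$
\lambda_k(H_E)\le\lambda_k(H_1)\le2\lambda_k(H_E),\qquad k=1,\dots,d, \tag{5}
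$$

*and consequently*

$$
\tfrac12\,\kappa(H_E)\le\kappa(H_1)\le2\,\kappa(H_E). \tag{6}
$$

*Proof.* Write $P=P^\star$. Let $\mu>0$ be an eigenvalue of $M_1(P)$, take an eigenvector $X$ with $\|X\|_F=1$, and put $U=\mathcal L_{P,1}(X)$. By (2) and Lemma 1, respectively,

$$
\mu=g^{(1)}_P(X,X)=4\|PU\|_F^2,
\qquad
\mu^2=\|PU+UP\|_F^2=2\|PU\|_F^2+2\langle PU,UP\rangle_F ,
$$

where we used $UP=(PU)^\top$. The cross term $\langle PU,UP\rangle_F=\|P^{1/2}UP^{1/2}\|_F^2$ is nonnegative, and it is at most $\|PU\|_F^2$ by the Cauchy–Schwarz inequality. Hence $\mu/2\le\mu^2\le\mu$, that is, $\tfrac12\le\mu\le1$. Since $M_1(P)$ is self-adjoint, it follows that

$$
\tfrac12\|Y\|_F^2\le g^{(1)}_P(Y,Y)\le\|Y\|_F^2\qquad\text{for all }Y\in\mathrm{Sym}(n). \tag{7}
$$

Substituting (7) into (4) gives (5). Dividing the bounds for $k=d$ by those for $k=1$ gives (6). $\square$

The cases $k=1$ and $k=d$ of (5), together with (6), are exactly the assertions of [6, Theorem 6]. Similar expansions with a nonnegative cross term are familiar from low-rank matrix factorization; see, for example, [15]. The point here is that the square being expanded equals $\mu^2$, while each of its two summands has squared norm $\mu/4$. The matrix $U$ therefore never has to be computed.

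### 4.1 Comparison with the other $\mathrm{AP}_\alpha$ metrics

The proof of (7) is valid at every $P\in\mathrm{Sym}_{++}(n)$. Applying it at $P^\alpha$ gives an estimate for the whole family. The lower bound below is the one stated in [6, Section 4.1].

**Proposition 3 (Two-sided power law).** *Under the assumptions of Theorem 2, for every $\alpha\in\mathbb R$,*

$$
\frac{\kappa(P^\star)^{2|\alpha-1|}}{\kappa(H_E)}\le\kappa(H_\alpha)\le2\,\kappa(P^\star)^{2|\alpha-1|}\,\kappa(H_E).
$$

*Proof.* Write $P=P^\star$ and $A=P^\alpha$. Let $a$ and $b$ be the minimum and maximum of $s^{2\alpha-2}$ on $[\lambda_{\min}(P),\lambda_{\max}(P)]$, so that $b/a=\kappa(P)^{2|\alpha-1|}$. Put $\varphi(s)=s^\alpha/\alpha$ if $\alpha\neq0$, and $\varphi(s)=\log s$ if $\alpha=0$. For $X\in\mathrm{Sym}(n)$, set $Z=(D\varphi)(P)[X]$.

We first reduce to the case $\alpha=1$. We have

$$
\tfrac12T_{P,\alpha}[AZ+ZA]=X.
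$$

For $\alpha\ne0$, this follows by differentiating $\exp\bigl(\frac1{2\alpha}\log((P^\alpha)^2)\bigr)=P$. For $\alpha=0$, it follows by differentiating $\exp(\log P)=P$, since $A=I$ and $(D\log)(I)$ is the identity. Comparing with (1) and (3) gives $\mathcal L_{P,\alpha}(X)=\mathcal L_{A,1}(Z)$, and hence

$$
g^{(\alpha)}_P(X,X)=g^{(1)}_A(Z,Z). \tag{8}
$$

For the upper bound, we estimate $Z$ by a standard argument [13, Section VII.5]. For small $t$, let $(u_i)$ and $(v_j)$ be orthonormal eigenbases of $P$ and $Q=P+tX$, with eigenvalues $p_i$ and $r_j$. The mean value theorem gives

$$
u_i^\top\bigl(\varphi(Q)-\varphi(P)\bigr)v_j=\bigl(\varphi(r_j)-\varphi(p_i)\bigr)u_i^\top v_j=t\,\xi_{ij}^{\alpha-1}\,u_i^\top Xv_j
$$

for some $\xi_{ij}$ between $p_i$ and $r_j$. Summing the squares, dividing by $t^2$, and letting $t\to0$ yields $a\|X\|_F^2\le\|Z\|_F^2\le b\|X\|_F^2$. By (7) and (8),

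$$
\tfrac a2\|X\|_F^2\le g^{(\alpha)}_P(X,X)\le b\|X\|_F^2 ,
$$

so (4) gives $\kappa(H_\alpha)\le2(b/a)\kappa(H_E)$.

For the lower bound, take $X=uu^\top$, where $u$ is a unit vector with $Pu=pu$. Then $Z=p^{\alpha-1}X$, and (3) shows that $\mathcal L_{A,1}(Z)=X/(2p)$. Thus $\|X\|_F=1$ and $g^{(\alpha)}_P(X,X)=p^{2\alpha-2}$. The two extreme eigenvalues of $P$ give the values $a$ and $b$. By (4),

$$
\lambda_{\max}(H_\alpha)\ge\frac{\lambda_{\min}(H_E)}{a},\qquad
\lambda_{\min}(H_\alpha)\le\frac{\lambda_{\max}(H_E)}{b}.
$$

Taking the quotient proves the lower bound. $\square$

### 4.2 Example: two quadratic objectives

We finally check that, for $n\ge2$, none of the constants in [6, Theorem 6] can be improved. Let $P^\star=\operatorname{diag}(\varepsilon,1,\dots,1)$ with $\varepsilon>0$, and write $M=M_1(P^\star)$. Let $E=e_1e_2^\top+e_2e_1^\top$, where $e_1,e_2$ are the first two standard basis vectors. Substitution into (3) shows that

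$$
\mathcal L_{P^\star,1}(I)=\tfrac12(P^\star)^{-1},\qquad
\mathcal L_{P^\star,1}(E)=\frac{1+\varepsilon}{2(1+\varepsilon^2)}\,E .
$$

Lemma 1 then gives

$$
MI=I,\qquad ME=\frac{(1+\varepsilon)^2}{2(1+\varepsilon^2)}\,E.
$$

Together with (7), this implies that $\lambda_{\max}(M)=1$ and that $\lambda_{\min}(M)\to\tfrac12$ as $\varepsilon\to0$. The table lists two objectives minimized at $P^\star$, with the limits of the relevant ratios as $\varepsilon\to0$.

| $f(P^\star+X)$ | $H_E$ | $H_1$ | $\dfrac{\lambda_{\min}(H_1)}{\lambda_{\min}(H_E)}$ | $\dfrac{\lambda_{\max}(H_1)}{\lambda_{\max}(H_E)}$ | $\dfrac{\kappa(H_1)}{\kappa(H_E)}$ |
|---|---|---|---|---|---|
| $\tfrac12\langle X,X\rangle_F$ | $\mathrm{Id}$ | $M^{-1}$ | $1$ | $2$ | $2$ |
| $\tfrac12\langle MX,X\rangle_F$ | $M$ | $\mathrm{Id}$ | $2$ | $1$ | $1/2$ |

For the first objective, a condition number close to two was already observed in [7].

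## 5 Conclusion

In this paper, we derived the $\mathrm{AP}_1$ conditioning theorem of [6] from the identity $M_1(P)X=PU+UP$, where $U=\mathcal L_{P,1}(X)$. This identity confines the spectrum of the metric operator to $[1/2,1]$ without computing it. The bound carries over to every Hessian eigenvalue and, through a matrix power, gives the power law for the other AP metrics. The explicit weights in [6] remain useful for implementing algorithms, but the conditioning estimates do not require them.
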